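# Pattern universality in total variation for SLOPE and its robust versions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sorted L-One Penalized Estimator (SLOPE) produces exact zeros and exact ties, and weak convergence of the estimator does not determine the distribution of this pattern. Its limit is known for the quadratic, Huber and quantile losses when the number $p$ of regressors is fixed. We allow $p$ to be as large as any fixed multiple of the sample size $n$. Suppose that the design is generated by independent entries which have a bounded, exponentially decaying density and share three moments with the Gaussian, and that the noise has a Gaussian component and finite moments. We prove that the joint law of the whole estimate, the residuals and the subgradient is within $n^{-1/4+o(1)}$, in total variation, of its law under the Gaussian design. The loss may be nonsmooth and the regressors correlated. Hence every event concerning the support or the clusters has asymptotically the same probability under both designs. The statement is false without the third moment condition or without a density.

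## 1 Introduction

We work with the linear model $y=X\beta^0+\varepsilon$, in which $X$ is an $n\times p$ design with rows $x_i^T$ and columns $X_j$. For a convex loss $\rho$ and weights $\lambda_1\ge\dots\ge\lambda_p>0$, let
$$
\hat\beta=\operatorname*{argmin}_{b\in\mathbb R^p}\ \sum_{i=1}^n\rho(y_i-x_i^Tb)+J_\lambda(b),\qquad J_\lambda(b)=\sum_{j=1}^p\lambda_j|b|_{(j)},\tag{1}
$$
where $|b|_{(1)}\ge\dots\ge|b|_{(p)}$. The quadratic loss gives SLOPE [5], and the Huber and quantile losses give its robust versions. Constant weights give the LASSO.

SLOPE controls the false discovery rate (FDR) under orthogonal designs [5] and is asymptotically minimax for sparse signals [22]. It also merges coefficients into clusters of equal magnitude. This structure is recorded by the following object [6, 21].

**Definition 1.1.** The *pattern* of $b\in\mathbb R^p$ is the integer vector with entries $\mathbf{patt}(b)_j=\operatorname{sgn}(b_j)\operatorname{rank}(|b_j|)$, the rank being taken among the distinct nonzero magnitudes of $b$.

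Hejný, Wallin and Bogdan [11] pointed out that convergence of the pattern needs more than weak convergence of the estimator, since arbitrarily small perturbations destroy zeros and ties. For fixed $p$ they showed that the pattern converges to that of a Gaussian limit problem, and they proposed the high-dimensional case as a next step. The later extensions to other penalties, losses and models [12, 13, 14] keep $p$ fixed.

When $p$ is proportional to $n$, the precise theory of SLOPE has been developed for Gaussian designs [7, 15]. Universality theorems [3, 9, 10, 18, 19] extend results of this kind to other designs. They concern optimal values, phase transitions, or averages over coordinates. The closest to our setting is that of Han and Shen [10], which covers the empirical distribution of the LASSO, its proportion of zeros, and regularized robust regression. Such statements do not determine the probability of a general event about the pattern. The difficulty raised in [11] thus reappears in high dimension.

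We resolve it by proving universality in total variation, which covers all events at once. To our knowledge, this has not been done for a regularized estimator with $p$ proportional to $n$. It cannot be deduced from closeness of the data: for independent regressors, the diagonal of $X^TX$ reveals the kurtosis of the entries as soon as $p\to\infty$. Our theorem says that the fitted model does not reveal it. One may view the result as a three moment counterpart of the four moment theorem of Tao and Vu [23].

The proof starts from an exact density of the estimator, in the tradition of [1, 16, 24]. We evaluate it by a Fourier integral related to those used to count matrices with prescribed margins [2, 8]. The likelihood ratio with respect to the Gaussian design turns out to be $e^{\kappa\Theta}(1+o(1))$, where $\kappa$ is the fourth cumulant of the entries and $\Theta$ does not depend on their law. A likelihood ratio has mean at most one, and $\kappa$ can have either sign. This forces $\Theta$ to vanish.

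### 1.1 Overview

Section 2 states the main result, Theorem 2.1. Section 3 derives the exact density, and Section 4, the core of the paper, compares it for two designs. The comparison requires the solution to be delocalized, which Section 5 verifies. Section 6 completes the proof and relates the result to the limit problem of [11]. The Appendix contains two counterexamples.

## 2 Asymptotic distribution for a general design

We normalize the columns of $X$ to have length of order one. Fix $K\ge2$, $\sigma>0$, the loss $\rho$ and the law of $\varepsilon_1'$ below.

- **(A1)** We have $p\le Kn$ and $X=n^{-1/2}YC^{1/2}$. The entries of $Y$ are i.i.d. with an *admissible* law $P$: it has a density bounded by $Ke^{-|x|/K}$, and its first three moments are $0,1,0$. The eigenvalues of $C$ lie in $[1/K,K]$, and the rows of $C^{-1/2}$ have $\ell_1$ norm at most $(\log n)^K$.
- **(A2)** We have $\varepsilon=\sigma Z+\varepsilon'$, where $Y,Z,\varepsilon'$ are independent, $Z\sim\mathcal N(0,I_n)$, and the $\varepsilon_i'$ are i.i.d. with all moments finite.
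- **(A3)** The loss is convex, $\rho(0)=0$, and $0<\rho(r)\le K(1+r^2)$ for $r\neq0$.
- **(A4)** We have $\|\beta^0\|^2\le Kn$ and $1/K\le\lambda_p\le\lambda_1\le(\log n)^K$.

These assumptions allow the quadratic, Huber and quantile losses, contaminated normal noise, and the Benjamini–Hochberg weights. They require no sparsity and no minimal signal strength.

With $\hat r=y-X\hat\beta$, optimality in (1) means that there is a score vector $\hat\psi$ such that
$$
\hat\psi_i\in\partial\rho(\hat r_i)\ \text{ for all } i,\qquad \hat v:=X^T\hat\psi\in\partial J_\lambda(\hat\beta).\tag{2}
$$
These vectors are almost surely unique (Lemma 3.1). Write $\mathcal L_P$ for the law of $(\hat\beta,\hat v,\hat r,\hat\psi)$, and $G$ for the standard normal law.

**Theorem 2.1.** *Assume (A1)–(A4). For every $\eta>0$ there is a constant $L$, depending only on $\eta,K,\sigma,\rho$ and the law of $\varepsilon_1'$, such that*
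$$
d_{TV}(\mathcal L_P,\mathcal L_G)\le L\,n^{-1/4+\eta}.
$$
*In particular, for every set $\mathcal A$ of patterns,*
$$
\big|\mathbb P_P[\mathbf{patt}(\hat\beta)\in\mathcal A]-\mathbb P_G[\mathbf{patt}(\hat\beta)\in\mathcal A]\big|\le L\,n^{-1/4+\eta}.
$$

From now on $n$ is large. The letters $c$ and $L$, and the symbols $O(\cdot)$ and $\lesssim$, stand for positive constants of the kind allowed in the theorem. We may assume that $P$ has a continuous density. Indeed, adding a small Gaussian variable and rescaling approximates $P$ in total variation, and preserves admissibility with a fixed larger $K$.

### 2.1 General penalty and pattern

The substitution $b\mapsto C^{1/2}b$ reduces (1) to the design $X=Y/\sqrt n$ and the polyhedral norm $f(b)=J_\lambda(C^{-1/2}b)$. We use these coordinates in all proofs.

For a face $F$ of the dual unit ball, the set $N_F=\{b:\partial f(b)=F\}$ is a relatively open cone. Its span is the orthogonal complement of the directions of $F$. Let $m$ be the dimension of this span, and let the columns of the $p\times m$ matrix $U$ be an orthonormal basis of it. For strictly decreasing weights, these cones correspond to the SLOPE patterns and $m$ is the number of nonzero clusters [21].

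Only three properties of $f$ are needed, so the theorem holds for every polyhedral norm that has them.

- **(P1)** $c\|b\|\le f(b)\le\ell\|b\|_1$, where $\log n\le\ell\le(\log n)^L$.
- **(P2)** Let $W\sim\mathcal N(0,I_p)$. For each $\eta>0$ there are a constant $L_\eta$ and a function $R\ge0$ with $\mathbb ER(W)^2\le\eta^2n$, such that $W^Tb\le L_\eta f(b)+R(W)\|b\|$ for all $b$.
- **(P3)** $\|U^Tv\|^2\ge cm$ for every face $F$ and every $v\in F$.

For SLOPE, (P1) is immediate. For (P2), write $W^Tb=(C^{1/2}W)^T(C^{-1/2}b)$, truncate the entries of $C^{1/2}W$ at a large constant, and use $J_\lambda\ge\lambda_p\|\cdot\|_1$.

For (P3), let $b$ have $k$ nonzero entries. The face $\partial J_\lambda(b)$ has full dimension in the other coordinates, so $m\le k$. On this face $v^T\operatorname{sgn}(b)=\lambda_1+\dots+\lambda_k$ is constant. Hence $\operatorname{sgn}(b)$ lies in the span of the cone, and the projection of $v$ on this span has length at least $\lambda_p\sqrt k$. The substitution changes this bound by a constant factor.

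## 3 Subdifferential and exact density

Let $V(X,y)$ be the minimal value in (1).

**Lemma 3.1.** *For almost every $(X,y)$, the pair $(\hat\beta,\hat\psi)$ is unique and $\hat\psi\ne0$.*

*Proof.* The function $V$ is locally Lipschitz, so we may consider a point of differentiability. It is convex in $y$ and every $\hat\psi$ in (2) is a subgradient, whence $\hat\psi=\nabla_yV$. If $b$ is a minimizer, then $V(X+\Delta,y+\Delta b)\le V(X,y)$ for all matrices $\Delta$. Thus $\nabla_XV=-\hat\psi b^T$, which determines $b$ when $\hat\psi\ne0$. If $\hat\psi=0$, then (2) forces $b=0$ and $\hat r=0$, so $y=0$. ∎

To treat smooth and nonsmooth losses together, we parametrize the graph of $\partial\rho$ by $\omega_i=r_i+\psi_i$. Both $r_i=\operatorname{prox}_\rho(\omega_i)$ and $\psi_i$ are Lipschitz functions of $\omega_i$. Their derivatives are $1-d_i$ and $d_i$, with $d_i\in[0,1]$.

Take unit vectors $(\alpha_0,\alpha)\in\mathbb R^{1+p}$, with $\alpha_0>0$, and $\gamma\in\mathbb R^n$. Let $E$ be a set of $m$ rows, and $Y_E$ the corresponding submatrix. Define the *kernel* $\mathcal K_P(w,z)$ as the density on $\mathbb R^{n+p}$ of the measure
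$$
\mathcal B\longmapsto\mathbb E\big[\det(Y_EU)^2\,\mathbf 1\{(\alpha_0Z+Y\alpha,\;Y^T\gamma)\in\mathcal B\}\big].
$$
We take the version obtained by integrating over fibres, which is continuous by dominated convergence. If $m=0$, the determinant is one and terms containing $1/m$ below are omitted.

Given $(b,v,\omega)$ and $\varepsilon'$, put $h=b-\beta^0$, $\tau=(\sigma^2+\|h\|^2/n)^{1/2}$, and
$$
\alpha_0=\frac\sigma\tau,\quad \alpha=-\frac{h}{\tau\sqrt n},\quad \gamma=\frac{\psi}{\|\psi\|},\quad w=\frac{r-\varepsilon'}{\tau},\quad z=\frac{\sqrt n\,v}{\|\psi\|}.\tag{3}
$$

**Proposition 3.2.** *Conditionally on $\varepsilon'$, the vector $(\hat\beta,\hat v,\hat r+\hat\psi)$ has, on each set $N_F\times F\times\mathbb R^n$, the Lebesgue density*
$$
\frac{n^{p/2-m}}{\tau^{n}\|\psi\|^{p}}\sum_{|E|=m}\ \prod_{i\in E}d_i\prod_{i\notin E}(1-d_i)\ \mathcal K_P(w,z).\tag{4}
$$

*Proof.* Choose locally a smooth orthonormal frame $O$ of $\psi^\perp$. The data for which $(b,v,\omega)$ satisfies (2) are exactly
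$$
X=O\Xi+\psi v^T/\|\psi\|^2,\qquad y=Xb+r,\qquad \Xi\in\mathbb R^{(n-1)\times p}.
$$
With $D=\operatorname{diag}(d_i)$, differentiation gives
$$
O^TdX=d\Xi-dO^TX,\qquad dX^T\psi=dv-X^TD\,d\omega,\qquad dy-dX\,b=X\,db+(I-D)\,d\omega .
$$
Here $db$ ranges over the span of $U$, and $dv$ over its orthogonal complement. The Jacobian of $(b,v,\omega,\Xi)\mapsto(X,y)$ is therefore
$$
\|\psi\|^{-p}\left|\det\begin{pmatrix}0&-U^TX^TD\\ XU&I-D\end{pmatrix}\right|
=\|\psi\|^{-p}\sum_{|E|=m}\prod_{i\in E}d_i\prod_{i\notin E}(1-d_i)\,\det(X_EU)^2 .
$$
The equality follows from the Schur complement and Cauchy–Binet formulas when all $d_i<1$, and by continuity otherwise. By Lemma 3.1, almost every $(X,y)$ has exactly one preimage, so the area formula applies.

Integrating out $\Xi$ produces the density of $(\sigma Z-Xh,\,X^T\psi)$ at $(r-\varepsilon',v)$, with $h,\psi$ held fixed and with the weight given by the above sum. The rescaling (3) yields (4). ∎

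The law $P$ enters (4) only through the kernel, and the kernel does not involve the loss.

## 4 Comparison of kernels

Let $B=n^\delta$ with $\delta>0$ small. Exponents in $B^{O(1)}$ are absolute constants, and $e_n$ denotes a quantity of the form $B^{O(1)}/\sqrt n$. We call the arguments of the kernel *regular* if
$$
\alpha_0\ge 1/B,\qquad \max\big(\sqrt n\|\alpha\|_\infty,\ \sqrt n\|\gamma\|_\infty,\ \|w\|_\infty,\ \|z\|_\infty\big)\le B,\qquad \|U^Tz\|^2\ge m/B^2.\tag{5}
$$

**Proposition 4.1.** *For regular arguments there is a real number $\Theta$, depending on these arguments but not on $P$, such that for every admissible $P$ with continuous density and fourth cumulant $\kappa$,*
$$
\mathcal K_P(w,z)=\mathcal K_G(w,z)\,e^{\kappa\Theta}\,(1+O(e_n)).
$$

We first write the kernel as a Gaussian average and expand the determinant. Three lemmas then lead to the proof.

### 4.1 Fourier representation

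The covariance matrix of $(\alpha_0Z+Y\alpha,Y^T\gamma)$ is
$$
\Gamma=\begin{pmatrix}I&\gamma\alpha^T\\ \alpha\gamma^T&I\end{pmatrix}.
$$
Its eigenvalues are $1$ and $1\pm\|\alpha\|$, so $\|\Gamma^{-1}\|\le2B^2$. Its principal minors lie in $[\alpha_0^2,1]$. Let $(\zeta,\xi)=\Gamma^{-1}(w,z)$. Since $\zeta=w-\gamma\alpha^T\xi$ and $\xi=z-\alpha\gamma^T\zeta$, the entries of these vectors are bounded by $B^{O(1)}$. For $u=(s,t)\in\mathbb R^{n+p}$ put
$$
\theta=\theta^\circ+\mathrm i\vartheta,\qquad \theta^\circ=\zeta\alpha^T+\gamma\xi^T,\qquad \vartheta=s\alpha^T+\gamma t^T.
$$
Then $|\theta^\circ_{ij}|\le e_n$, the matrix $\theta$ has rank at most two, and $u^T\Gamma u=\alpha_0^2\|s\|^2+\|\vartheta\|_F^2$.

Let $g_\Gamma$ be the $\mathcal N(0,\Gamma)$ density, and let $\langle\cdot\rangle$ denote the average over $u\sim\mathcal N(0,\Gamma^{-1})$. Tilting the kernel exponentially by $(\zeta,\xi)$, applying Fourier inversion and completing the square, we get
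$$
\mathcal K_P(w,z)=m!\,g_\Gamma(w,z)\,\langle D_P\rangle,\qquad
D_P=\frac{e^{-\sum\theta_{ij}^2/2}}{m!}\,\mathbb E\Big[e^{\sum\theta_{ij}Y_{ij}}\det(Y_EU)^2\Big].\tag{6}
$$
Lemma 4.3 will show that the integral converges absolutely.

For any complex matrix $\mu$, set $M=\mu_EU$. Multilinearity in the rows gives
$$
\det(Y_EU)=\sum_{A\subset E}\ \sum_{\pi:E\setminus A\to\{1,\dots,p\}}d(A,\pi)\prod_{i\in E\setminus A}(Y_{i\pi(i)}-\mu_{i\pi(i)}).\tag{7}
$$
Here $d(A,\pi)$ is the determinant whose $i$th row is $M_i$ for $i\in A$, and the row $U_{\pi(i)}$ of $U$ otherwise. Write $l=|A|$. Since $U^TU=I$, the Cauchy–Binet formula shows that, whatever the rows $M_A$ are,
$$
\sum_\pi d(A,\pi)^2=(m-l)!\det(M_AM_A^T),\qquad \sum_\pi |d(A,\pi)|^2=(m-l)!\det(M_AM_A^*).\tag{8}
$$
We also use $(m-l)!\le m!\,(3/m)^l$. For $P=G$ and $\mu=\theta$, the monomials in (7) are orthonormal under the tilt. Hence
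$$
D_G=H(\theta_EU),\qquad H(M):=\sum_{A\subset E}\frac{(m-l)!}{m!}\det(M_AM_A^T).\tag{9}
$$

**Lemma 4.2.** *We have $\langle D_G\rangle\ge B^{-10}$.*

*Proof.* By (6), $m!\langle D_G\rangle$ is the conditional mean of $\det(Y_EU)^2$ given $\alpha_0Z+Y\alpha=w$ and $Y^T\gamma=z$. Let $w'=(I-\gamma\gamma^T)w$. Conditionally, $Y_EU$ is Gaussian with mean
$$
M_0=\gamma_Ez^TU+w'_E\,\alpha^TU
$$
and covariance $(I-\gamma_E\gamma_E^T)\otimes(I-U^T\alpha\alpha^TU)$. The first factor has determinant $\chi=1-\|\gamma_E\|^2$, and the second has determinant at least $\alpha_0^2$.

By (8), a real Gaussian matrix with mean $M$ and independent entries of variance one has mean squared determinant $m!\,H(M)\ge m!\,(1+\|M\|_F^2/m)$. Standardizing the rows and columns, and using continuity if $\chi=0$, we obtain
$$
\langle D_G\rangle\ge\alpha_0^2\big(\chi+\|\gamma_E^TM_0\|^2/m\big).
$$
This suffices when $\chi\ge B^{-8}$. Otherwise $\|\gamma_E\|^2\ge1/2$, so $n\le2mB^2$. Since $\gamma^Tw'=0$,
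$$
|\gamma_E^Tw_E'|\le\sqrt\chi\,\|w\|\le\sqrt{2m}/B^2 .
$$
The last condition in (5) then gives $\|\gamma_E^TM_0\|\ge\sqrt m/(4B)$. ∎

### 4.2 Large frequencies

**Lemma 4.3.** *For every $N\ge0$,*
$$
\big\langle|D_P|\,\mathbf 1\{\|u\|_\infty>N\}\big\rangle\le\exp(B^{O(1)})\big(e^{-N^2/(8B^2)}+e^{-cn/B^4}\big).
$$

*Proof.* *Step 1: a pointwise bound.* Let $\varphi$ be the moment generating function of $P$. Near zero,
$$
\log\varphi(x)=x^2/2+\kappa x^4/24+O(|x|^5).\tag{10}
$$
Fix a small $t_0>0$, and then a small $a>0$. For each entry, omitting its indices, define
$$
(\mu,q)=\begin{cases}\Big(\dfrac{\varphi'(\theta)}{\varphi(\theta)},\ \dfrac{|\varphi(\theta)|}{\varphi(\theta^\circ)}\Big),&|\vartheta|\le t_0,\\[3mm]
\Big(0,\ \dfrac{|\varphi(\theta)|+a|\varphi'(\theta)|+a|\varphi''(\theta)|}{\varphi(\theta^\circ)}\Big),&|\vartheta|>t_0.\end{cases}
$$
The density bound in (A1) keeps $|\varphi(\mathrm i\vartheta)|$ uniformly below one for $|\vartheta|>t_0$. Together with Plancherel's identity and (10), this gives
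$$
q\le e^{-c\min(\vartheta^2,1)},\qquad \int q^2\,d\vartheta\lesssim1,\qquad \log q\le-\tfrac12\vartheta^2+L_0\big((\theta^\circ)^4+\vartheta^4\big)\ \text{ if }|\vartheta|\le t_0,\tag{11}
$$
where $L_0$ does not depend on $t_0$.

Consider the bilinear form $(g_1,g_2)\mapsto\mathbb E[e^{\theta Y}g_1(Y)g_2(Y)]$ on affine functions of a single entry, in the basis $(1,Y-\mu)$. Its norm is at most one with respect to the inner product
$$
\varphi(\theta^\circ)\,q\,\operatorname{diag}(1,1+\nu),\qquad \nu=L\min(|\theta|^2,1).
$$
For $|\vartheta|\le t_0$ this holds because the form equals $\varphi(\theta)\operatorname{diag}(1,(\log\varphi)''(\theta))$. Otherwise its entries are $\varphi,\varphi',\varphi',\varphi''$, and Cauchy–Schwarz applies.

This norm bound is preserved by tensor products. We apply it to (7) and obtain
$$
\Big|\mathbb E\big[e^{\sum\theta_{ij}Y_{ij}}\det(Y_EU)^2\big]\Big|\le\prod_{i,j}\varphi(\theta_{ij}^\circ)q_{ij}\ \sum_{A,\pi}|d(A,\pi)|^2\prod_{i\in E\setminus A}(1+\nu_{i\pi(i)}).
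$$
Expand the last product, use (8) for the rows contributing a factor $1$, and use Hadamard's inequality for the others. As $|\mu_{ij}|^2\lesssim\nu_{ij}$, the sum is at most $m!\,\Delta$, where
$$
\Delta=\prod_{i\in E}\Big(1+\frac Lm\sum_j\min(|\theta_{ij}|^2,1)\Big).
$$
Since $\sum(\theta_{ij}^\circ)^4\le B^{O(1)}$, it follows that
$$
e^{-u^T\Gamma u/2}|D_P|\le\exp(B^{O(1)})\,e^{-\alpha_0^2\|s\|^2/2}\,\Delta\prod_{i,j}q_{ij}.\tag{12}
$$

*Step 2: the cost of a large coordinate.* Call a coordinate of $u$ *large* if its modulus exceeds $R=t_0\sqrt n/(2B)$. A large $s_i$ contributes a factor $e^{-cn/B^4}$ through the Gaussian term in (12). If $t_j$ is large, then
$$
\sum_i\min(\vartheta_{ij}^2,1)\ge\tfrac12\sum_i\min(\gamma_i^2t_j^2,1)-\alpha_j^2\|s\|^2\ge\tfrac12R^2-\alpha_j^2\|s\|^2 .
$$
Use the first bound in (11), with its constant reduced to at most $\alpha_0^2/4$. This yields
$$
\prod_iq_{ij}^{1/2}\le\exp\big(-cn/B^4+\alpha_0^2\alpha_j^2\|s\|^2/8\big).\tag{13}
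$$
Moreover, at least four rows have $|\gamma_i|\ge(2n)^{-1/2}$. Hölder's inequality and (11) therefore give, for every $j$ and $s$,
$$
\int\prod_iq_{ij}^{1/2}\,dt_j\lesssim\sqrt n.\tag{14}
$$

Let $k$ be the number of large coordinates. By (13), (14) and $\Delta\le(Ln)^m$, the integral of (12) over $\{k>B^5\}$ is at most $\exp(O(n\log n)-cBn)\le e^{-n}$.

*Step 3: few large coordinates.* Fix the positions of $k\le B^5$ large coordinates, and integrate these coordinates out. By Step 2 this produces a factor $e^{-ckn/B^4}$, which also absorbs their contribution $(Ln)^k$ to $\Delta$. Now set these coordinates to zero in $u$.

On the remaining rows and columns we have $|\vartheta_{ij}|\le t_0$, so the last bound in (11) applies. The deleted entries of $\alpha$ and $\gamma$ have squared norm at most $B^7/n$. Hence the remaining integrand is at most $\exp(B^{O(1)}-u^T\Gamma u/2+\Phi(u)^2)$, where
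$$
\Phi(u)^2=L_0\sum_{i,j}\min(\vartheta_{ij}^2,t_0^2)^2+\mathbf 1\{m>m_0\}\frac Lm\sum_{i\in E}\sum_j\vartheta_{ij}^2+\frac{B^7}{n}\|u\|^2 .
$$
Here $m_0$ is a large constant, and for $m\le m_0$ we have used $\Delta\le(Ln)^{m_0}$.

For small $t_0$ and large $m_0$, the function $\Phi$ is $\frac14$-Lipschitz in the norm $(u^T\Gamma u)^{1/2}$. Consider the Gaussian law on the remaining coordinates with density proportional to $e^{-u^T\Gamma u/2}$. Each coordinate has variance at most $2B^2$, so the mean of $\Phi^2$ is at most $B^{O(1)}$. By Gaussian concentration, the mean of $e^{2\Phi^2}$ is at most $\exp(B^{O(1)})$. The change of normalizing constant costs at most a factor $B$, by the bound on the principal minors of $\Gamma$.

Summing over $k\ge1$ and over the at most $(n+p)^k$ choices of positions gives the second term in the lemma. For $k=0$, the first term follows from Cauchy–Schwarz and $\langle\mathbf 1\{\|u\|_\infty>N\}\rangle\le2(n+p)e^{-N^2/(4B^2)}$. ∎

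### 4.3 Small frequencies

Define the polynomial
$$
Q(u)=\frac1{24}\sum_{i,j}\theta_{ij}^4+\frac1{2m}\sum_{i\in E}\sum_j\|U_j\|^2\theta_{ij}^2 .
$$

**Lemma 4.4.** *Let $N$ be a fixed power of $B$. If $\|u\|_\infty\le N$, then $|D_G|\le B^{O(1)}$ and*
$$
D_P=e^{\kappa Q(u)}\big(D_G+O(e_n)\big).
$$

*Proof.* Now $|\theta_{ij}|\le e_n$. Put $\mu_{ij}=(\log\varphi)'(\theta_{ij})$ and $1+\nu_{ij}=(\log\varphi)''(\theta_{ij})$. By (10),
$$
\mu_{ij}=\theta_{ij}+O(|\theta_{ij}|^3),\qquad \nu_{ij}=\kappa\theta_{ij}^2/2+O(|\theta_{ij}|^3),\qquad \nu_*:=\max|\nu_{ij}|\le B^{O(1)}/n .
$$
The monomials in (7) are orthogonal under the tilt, so
$$
D_P=\frac{e^{\kappa\sum\theta_{ij}^4/24+O(e_n)}}{m!}\sum_{A,\pi}d(A,\pi)^2\prod_{i\in E\setminus A}(1+\nu_{i\pi(i)}).\tag{15}
$$

Fix $A$ such that $M_A$ has full row rank; the other terms vanish. Draw $\pi$ with probability proportional to $|d(A,\pi)|^2$. Its range is a determinantal point process whose kernel $\Pi$ is the orthogonal projection onto $U(\ker M_A)$. Given the range, $\pi$ is a uniform bijection. We have $0\le\Pi_{jj}\le\|U_j\|^2$ and $\operatorname{tr}\Pi=m-l$. Therefore the mean of $S=\sum_{i\in E\setminus A}\nu_{i\pi(i)}$ is within $3l\nu_*$ of
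$$
\bar\nu=\frac1m\sum_{i\in E}\sum_j\|U_j\|^2\nu_{ij}.
$$

The real and imaginary parts of $S$ have exponential tails about their means at the scale $\sqrt n\,\nu_*$. Given the range, this follows from Azuma's inequality for a uniform permutation. The conditional mean is a linear statistic of the range, with coefficients bounded by $\nu_*$. It is controlled by the following bound, valid for real $a_j$:
$$
\mathbb E\exp\Big(\sum_{j\in\operatorname{range}\pi}a_j\Big)=\det\big(I+\Pi\operatorname{diag}(e^{a_j}-1)\Pi\big)\le\exp\sum_j\Pi_{jj}(e^{a_j}-1).
$$
Since $\prod(1+\nu_{i\pi(i)})=e^{S+O(n\nu_*^2)}$, we conclude that
$$
\mathbb E\Big|e^{-\bar\nu}\prod_{i\in E\setminus A}(1+\nu_{i\pi(i)})-1\Big|\lesssim2^le_n .
$$
Insert this in (15) and use (8). Because $\kappa\sum\theta_{ij}^4/24+\bar\nu=\kappa Q+O(e_n)$, we get
$$
D_P=e^{\kappa Q}\big(H(M)+O(e_n)\det(I+6MM^*/m)\big).
$$

It remains to compare $M$ with $\theta_EU$. The latter has rank at most two, and
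$$
\|\theta_EU\|_F^2\le mB^{O(1)},\qquad \|M-\theta_EU\|_F^2\le mB^{O(1)}/n^2 .
$$
Thus the two largest eigenvalues of $MM^*/m$ are at most $B^{O(1)}$, and the others sum to at most $B^{O(1)}/n^2$. It follows that $\det(I+6MM^*/m)\le B^{O(1)}$, and that the terms with $l\ge3$ contribute $O(e_n)$ to $H(M)$. The terms with $l\le2$ are bounded by $B^{O(1)}$, and change by $O(e_n)$ when $M$ is replaced by $\theta_EU$. The claim follows from (9). ∎

*Proof of Proposition 4.1.* Let $\Theta=\langle Q\rangle$. It is real, since $Q(-u)=\overline{Q(u)}$, and $|\Theta|\le B^{O(1)}$. Choose $N$ to be a power of $B$ so large that the bound in Lemma 4.3 is below $e^{-|\kappa\Theta|}/n$, both for $P$ and for $G$.

On the cube $\|u\|_\infty\le N$, every partial derivative of $Q$ is bounded by $B^{O(1)}/n$. Here we use $\|U_j\|\le1$ and $\sum_j\|U_j\|^2=m$. Let $\tilde Q$ be $Q$ composed with the projection onto the cube. Then $\tilde Q$ is $e_n$-Lipschitz, and $\langle\tilde Q\rangle=\Theta+O(e_n)$ by Cauchy–Schwarz. Gaussian concentration gives $\langle|e^{\kappa(\tilde Q-\Theta)}-1|\rangle=O(e_n)$. Lemmas 4.3 and 4.4 now yield
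$$
\langle D_P\rangle=e^{\kappa\Theta}\big(\langle D_G\rangle+O(e_n)\big).
$$
Lemma 4.2 makes the error multiplicative, and (6) finishes the proof. ∎

## 5 Delocalization for a general loss function

We need the regularity conditions (5) only under the Gaussian design, so $P=G$ in this section. An event holds *with overwhelming probability* if its complement has probability $O(n^{-k})$ for every $k$. By (A3) and convexity, for every $\eta>0$ and $\psi\in\partial\rho(r)$,
$$
|r|\le\eta+L_\eta\rho(r),\qquad|\psi|\lesssim1+|r|,\qquad\rho(r)\le r\psi.\tag{16}
$$
Let $V(\sigma')$ be the minimal value in (1) when $\sigma$ is replaced by $\sigma'\in[\sigma/2,2\sigma]$. Part (iii) of the next lemma takes the place of strong convexity, which the objective need not have.

**Lemma 5.1.** *Under (P1) and (P2), the following bounds hold with constants independent of $\sigma'$.*

*(i) The variables $\|\hat\beta\|/\sqrt n$ and $\|\hat\psi\|/\sqrt n$ have bounded moments of every order, and are $O(1)$ with overwhelming probability.*

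*(ii) Each $\hat r_i$ and $\hat\psi_i$ has bounded moments of every order.*

*(iii) If $\sigma'\ge\sigma$, then $V(\sigma')-V(\sigma'/2)\ge cn$ with overwhelming probability.*

*Proof.* (i) With probability at least $1-e^{-cn}$,
$$
\sqrt n\,\|b\|\lesssim\|Xb\|_1+f(b)\quad\text{for all }b.\tag{17}
$$
The argument is standard, cf. [20]. By (P2), the unit vectors with $f(b)\le\eta\sqrt n/L_\eta$ form a set of Gaussian width at most $2\eta\sqrt n$. By symmetrization and contraction, the largest deviation of $\|Xb\|_1$ from $\sqrt{2n/\pi}$ on this set has mean at most $8\eta\sqrt n$. This deviation is a $1$-Lipschitz function of $Y$, so (17) follows for small $\eta$.

Comparison with $b=0$ gives $V\lesssim n+\|y\|^2$. By (16), the same bound holds for $\|X\hat\beta\|_1+f(\hat\beta)$. Use (17) when it holds, and (P1) otherwise. The claim for $\hat\beta$ follows because the $y_i$ are i.i.d. with bounded moments. Finally, $\|\hat\psi\|\lesssim\sqrt n+\|y\|+\|X\|\|\hat\beta\|$, and $\|X\|$ has bounded moments and is $O(1)$ with overwhelming probability.

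(ii) Let $V^{(i)}$ and $\hat\beta^{(i)}$ refer to the problem without observation $i$, to which (i) also applies. Then
$$
\rho(\hat r_i)\le V-V^{(i)}\le\rho(y_i-x_i^T\hat\beta^{(i)}).
$$
The right side has bounded moments, since $\hat\beta^{(i)}$ is independent of observation $i$. This proves (ii). It also bounds the martingale differences of $V$ with respect to the observations. By Burkholder's inequality, every $L^k$ norm of $V-\mathbb EV$ is $O(\sqrt n)$.

(iii) The derivative of $V$ in $\sigma'$ is $Z^T\hat\psi$. In view of the concentration just proved, it suffices to show that $\mathbb E[Z_1\hat\psi_1]\ge c$.

Let $S=\operatorname{sgn}(Z)$, so that $X^TS\sim\mathcal N(0,I_p)$. By (16), (P2) and (i),
$$
\sigma' n\sqrt{2/\pi}=\mathbb E[S^Ty]\le\mathbb E\|\hat r\|_1+\mathbb E[(X^TS)^T\hat\beta]\le O(\eta n)+L_\eta\mathbb EV .
$$
Taking $\eta$ small gives $\mathbb EV\ge cn$. Since $V\le\hat r^T\hat\psi+\hat v^T\hat\beta=y^T\hat\psi$, we obtain $\mathbb E[y_1\hat\psi_1]\ge c$.

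Now hold everything fixed except $Z_1$. By convexity, $\hat\psi_1=\partial V/\partial y_1$ is nondecreasing in $Z_1$. It changes sign at the value $z_*$ for which $y_1=x_1^T\hat\beta^{(1)}$, because $V$ attains its minimum $V^{(1)}$ there.

Let $\Omega=\{|y_1|,|Z_1|,|z_*|\le R\}$. These variables and $\hat\psi_1$ have bounded moments. Hence $\mathbb E[y_1\hat\psi_1;\Omega]\ge c/2$ for a large constant $R$, and so $\mathbb E[|\hat\psi_1|;\Omega]\ge c/(2R)$. With $g$ the standard normal density, integration by parts in $Z_1$ gives
$$
\mathbb E[Z_1\hat\psi_1]=\mathbb E\int g\,d\hat\psi_1\ge g(R)\,\mathbb E[|\hat\psi_1|;\Omega].
$$
This proves (iii). ∎

**Proposition 5.2.** *With overwhelming probability, the arguments (3), evaluated at the solution, are regular.*

*Proof.* Let $T=\ell\log n$. We first show that $\|\hat\beta-\beta^0\|_\infty\le T$. The argument isolates one Gaussian column, as is done in debiasing [4].

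Minimize the objective subject to $b_j=\beta_j^0+T$. Let $b'$ be a solution and $\psi'$ its score. This is a problem in the other $p-1$ columns, with noise
$$
\sigma Z-TX_j+\varepsilon'=\sigma'Z'+\varepsilon',\qquad \sigma'^2=\sigma^2+T^2/n,\qquad Z'\sim\mathcal N(0,I_n).
$$
Its penalty differs by at most $\ell|\beta_j^0+T|=o(n)$ from the restriction of $f$ to $\{b_j=0\}$, and this restriction satisfies (P1) and (P2). Hence Lemma 5.1(iii) and the proof of Lemma 5.1(i) apply. By convexity of the minimal value in $\sigma'$, we have $Z'^T\psi'\ge cn$ and $\|\psi'\|\lesssim\sqrt n$ with overwhelming probability.

Gaussian regression gives $X_j=-TZ'/(n\sigma')+\tilde X$. Here $\tilde X$ is independent of the data of the constrained problem, and has i.i.d. centered normal entries of variance at most $1/n$. Thus, with overwhelming probability,
$$
X_j^T\psi'\le-cT+O(\log n)<-\ell .
$$
By optimality, some $v'\in\partial f(b')$ agrees with $X^T\psi'$ outside coordinate $j$, and $|v_j'|\le\ell$ by (P1). The full objective therefore has a subgradient at $b'$ which is positive in coordinate $j$ and zero elsewhere. This implies $\hat\beta_j\le\beta_j^0+T$. The lower bound is symmetric, and we take a union bound over $j$.

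By Lemma 5.1(iii) and convexity, $Z^T\hat\psi\ge cn$. With part (i), this gives $\|\hat\psi\|\asymp\sqrt n$ and $\tau\asymp1$. By part (ii) and (A2), the entries of $\hat r$, $\hat\psi$ and $\varepsilon'$ are bounded by $n^{\delta/2}$. All these statements hold with overwhelming probability. Together with $\|\hat v\|_\infty\le\ell$ and (P3), they imply (5). ∎

## 6 Pattern convergence in total variation

*Proof of Theorem 2.1.* The summands in (4), together with the law of $\varepsilon'$, define a probability measure $\mathbb Q_P$ on the tuples $(\varepsilon',b,v,\omega,E)$. The law $\mathcal L_P$ is its image under a fixed map, so it suffices to compare $\mathbb Q_P$ with $\mathbb Q_G$. Below, $\mathbb E$ denotes expectation under $\mathbb Q_G$.

Let $\mathcal R$ be the event that (5) holds. Proposition 5.2 gives $\mathbb Q_G(\mathcal R^c)\le1/n$. By Proposition 4.1,
$$
\frac{d\mathbb Q_P}{d\mathbb Q_G}=e^{\kappa\Theta}(1+O(e_n))\quad\text{on }\mathcal R .
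$$
Since $\mathbb Q_P$ has mass one,
$$
\mathbb E[e^{\kappa\Theta}-1;\mathcal R]\le O(e_n).\tag{18}
$$

The variable $\Theta$ is the same for every admissible law. We may therefore apply (18) to the standardized Laplace law, for which $\kappa=3$, and to the standardized triangular law, for which $\kappa=-3/5$. As $e^x-1\ge x$, the two inequalities give $|\mathbb E[\Theta;\mathcal R]|=O(e_n)$. Returning to the given $P$, we deduce that
$$
\mathbb E[e^{\kappa\Theta}-1-\kappa\Theta;\mathcal R]=O(e_n).
$$
Finally, $(1-e^x)_+^2\le2(e^x-1-x)$ for all real $x$. Consequently,
$$
d_{TV}(\mathbb Q_P,\mathbb Q_G)\le\mathbb Q_G(\mathcal R^c)+\mathbb E[(1-e^{\kappa\Theta})_+;\mathcal R]+O(e_n)=O(e_n^{1/2}).
$$
This is $O(n^{-1/4+\eta})$ when $\delta$ is small enough. ∎

### 6.1 The Gaussian limit problem

In the coordinates of Section 2.1, let $W\sim\mathcal N(0,I_p)$ and
$$
b^*=\operatorname*{argmin}_b\ \tfrac12\|b-\beta^0\|^2-W^T(b-\beta^0)+f(b),\qquad v^*=W-(b^*-\beta^0).
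$$
Up to scaling, this is the limit problem of [11], with the penalty in place of its directional derivative. Let $\mathcal S(b,v)$ consist of seven numbers: the dimension $m$ and the entries of the Gram matrices of the pairs $(h,v)$ and $(U^Th,U^Tv)$.

**Corollary 6.1.** *Under (A1)–(A4), the law of $(\hat\beta,\hat v)$ is within $O(n^{-1/4+\eta})$, in total variation, of a law whose density with respect to that of $(b^*,v^*)$ is a function of $\mathcal S$.*

*Proof.* The map $(b,v)\mapsto h+v$ is a bijection from the graph of $\partial f$ onto $\mathbb R^p$, and it is an isometry on each $N_F\times F$. Hence $(b^*,v^*)$ has the positive density $g_I(h+v)$, which is a function of $\mathcal S$.

For $P=G$, the expression (4) is invariant under simultaneous orthogonal transformations of $h$, $v$ and the span of $U$. The orbits of this action are determined by $\mathcal S$. After integrating out $\omega$ and $\varepsilon'$, the density of $(\hat\beta,\hat v)$ is therefore also a function of $\mathcal S$. Theorem 2.1 extends the conclusion to $P$. ∎

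Thus, even when $p>n$, the loss and the noise affect the pattern only through the distribution of seven scalars. Given these scalars, the pattern is asymptotically distributed as in the limit problem.

### 6.2 Asymptotic FDR control

The false discovery proportion and the proportion of detected signals are bounded functions of the pattern. By Theorem 2.1, the FDR, the power and the probability of exact pattern recovery differ from their Gaussian values by $O(n^{-1/4+\eta})$. Fluctuations transfer as well. Any limit theorem under the Gaussian design for the number of false discoveries, the number of clusters or the size of the largest cluster holds under $P$ with the same centering, scaling and limit.

**Example 6.2.** Take $C=I$, Gaussian noise, $\rho(r)=r^2/2$, and the Benjamini–Hochberg weights multiplied by $\sigma(1+a)$, with $a>0$. Suppose that $\beta^0$ has $k$ nonzero entries, each of modulus at least $2\sigma(1+a)\sqrt{2\log p}$, and that $p\to\infty$, $k/p\to0$ and $k^2\log p/n\to0$. Kos and Bogdan [17, Theorem 2.1] proved for the Gaussian design that the FDR tends to zero and the power to one. They expected an extension to other independent regressors. Theorem 2.1 provides it for all admissible $P$ when $p\le Kn$ and $\|\beta^0\|^2\le Kn$.

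## 7 Discussion

For the designs considered here, distributional questions about the pattern of SLOPE or the LASSO reduce to the Gaussian design, for smooth and nonsmooth losses alike. The reduction does not require solving any state evolution equations.

Several cases remain open. We have not treated $p\gg n$, or noise with only a few moments, and we do not claim that the exponent $1/4$ is optimal. For skewed or discrete entries, the Appendix shows that the joint law in Theorem 2.1 is not universal. Those examples use the residuals and the subgradient, so they do not decide whether the law of the pattern alone is universal.

## A Appendix

Both examples use $p=n$, $C=I$, $\beta^0=(1,\dots,1)^T$, $\varepsilon'=0$, $\rho(r)=|r|$ and $\lambda_j=\log n$. Let the entries of $Y$ be centered and subexponential, with variance one.

Because the noise is Gaussian, $t\mapsto\mathbb E\operatorname{sgn}(t+\varepsilon_1)$ is Lipschitz. Hence each of the $n$ independent terms of $X_j^T\operatorname{sgn}(y)$ has mean $O(1/n)$. By Bernstein's inequality, $\|X^T\operatorname{sgn}(y)\|_\infty<\log n$ with probability tending to one. On this event
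$$
\hat\beta=0,\qquad\hat r=y,\qquad\hat v=X^T\operatorname{sgn}(y).
$$

### A.1 The third moment condition is needed

Let $P$ satisfy (A1), except that its third moment is $\kappa_3\ne0$. Then $\mathbb Ey_1^3=\kappa_3/\sqrt n$, and the central limit theorem gives
$$
n^{-1/2}\sum_i\hat r_i^3\ \overset{d}{\longrightarrow}\ \mathcal N\big(\kappa_3,\ 15(1+\sigma^2)^3\big).
$$
Under $G$ the limit has mean zero. Therefore $\liminf d_{TV}(\mathcal L_P,\mathcal L_G)>0$.

### A.2 A density is needed

Let $P$ be uniform on $\{-1,1\}$, so that its first three moments are Gaussian. Then $\sqrt n\,\hat v_1$ is an integer with probability tending to one. Under $G$ this probability tends to zero. Therefore $d_{TV}(\mathcal L_P,\mathcal L_G)\to1$.
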